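# Inconsistency of Greedy Sample Discarding for Ball-Type Interval Predictor Models with Finite-Valued Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract:** A robust interval predictor model (IPM) is the narrowest one that covers all but $n$ of $N$ samples. Because the best samples to discard are hard to find, they are often removed greedily. This paper asks whether that shortcut becomes harmless as data accumulate. We suppose that a fixed fraction $\varepsilon$ of i.i.d. samples is discarded, that the input takes finitely many nonzero values, and that the output has positive, uniformly continuous conditional densities. At a single operating point, the greedy interval converges in law to a random interval, whose distribution we give in closed form. For the IPM with a ball as parameter set and mean width as cost, in any dimension, every neighborhood of every model of reliability $1-\varepsilon$ is reached with asymptotically positive probability. This asymptotic probability vanishes as the neighborhood shrinks, even around an optimal model. The latter statement also holds for ellipsoidal IPMs with linearly independent input values.

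*Keywords:* Interval predictor model, sample discarding, greedy algorithm, consistency, spacings.

## 1. INTRODUCTION

An interval predictor model returns a range of plausible outputs for each input. It is identified by making this range as narrow as the data allow (Campi et al. (2009)). A few outliers can make the result very wide, so some samples are usually discarded. Choosing them optimally is a combinatorial problem. Wang et al. (2020), who give an a posteriori reliability guarantee for such models, therefore describe a greedy alternative and use it in their experiments: repeatedly remove the sample whose removal reduces the cost most.

Much is known about reliability after discarding. The bound of Campi and Garatti (2011) holds for any removal rule whose solution violates the discarded samples, and further guarantees are given by Romao et al. (2023) and Calafiore (2026). The cost is well understood for *optimal* discarding, which approaches the chance-constrained optimum under mild conditions (Luedtke and Ahmed (2008); Pagnoncelli et al. (2009); Campi and Garatti (2011)). The cost of greedy removal has been examined numerically (Pagnoncelli et al. (2012); Reich (2013)).

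It is also classical that single-deletion procedures can fail on particular data sets, because one outlier may mask another (Rousseeuw and Leroy (1987)). This leaves open what happens with abundant, well-behaved data. One might expect the errors of many small greedy steps to average out. To our knowledge, the large-sample limit of greedy discarding has not been studied.

We show that the errors do not average out when the input takes finitely many values, as in independent experiments at a finite list of set points. Under the density assumption of Section 2, and with a fixed fraction discarded, we obtain three results.

- At a single operating point, the greedy interval has an explicit nondegenerate limit law (Theorem 4).
- For the ball IPM with mean-width cost, and for the ellipsoidal IPM with linearly independent input values, the greedy solution concentrates at no positive-width model of the intended reliability (Theorem 5).
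- For this ball IPM, it comes close to every such model with asymptotically positive probability, however wide the model is (Theorem 6).

These conclusions hold even for a correctly specified linear system with Gaussian noise and no outliers. The cause is that $N$ samples contain a few pairs at distance of order $N^{-2}$, and one such pair can hold an endpoint in place for a number of steps proportional to $N$.

At a single operating point the algorithm is a form of invasion percolation on a line (Wilkinson and Willemsen (1983)), which we analyze with the exponential representation of spacings (Pyke (1965)). In general we plant close pairs in the data and compare the planted law with the true one. The idea of such a comparison is borrowed from random combinatorics; see, e.g., Achlioptas and Coja-Oghlan (2008).

## 2. INTERVAL PREDICTOR MODELS WITH DISCARDING

### 2.1 Problem setup

Let $z_i=(\boldsymbol\phi_i,y_i)\in\mathbb R^m\times\mathbb R$, $i=1,\dots,N$, be i.i.d. with law $\mathbb P$. An IPM is a set-valued mapping
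$$F(\boldsymbol\phi)=[\boldsymbol c^{\rm T}\boldsymbol\phi-w(\boldsymbol\phi),\ \boldsymbol c^{\rm T}\boldsymbol\phi+w(\boldsymbol\phi)],\qquad \boldsymbol c\in\mathbb R^m.$$
Its reliability is $\mathbb P\{y\in F(\boldsymbol\phi)\}$. We consider the two classes used by Campi et al. (2009) and Wang et al. (2020):
$$\text{ball:}\quad w(\boldsymbol\phi)=r\|\boldsymbol\phi\|+\gamma,\qquad \text{cost }\ \alpha r+\gamma; \tag{1}$$
$$\text{ellipsoid:}\quad w(\boldsymbol\phi)=\sqrt{\boldsymbol\phi^{\rm T}P\boldsymbol\phi}+\gamma,\qquad \text{cost }\ \mathrm{Tr}[PW]+\gamma^2. \tag{2}$$
Here $r,\gamma\ge0$, $P\succeq0$, and $W\succ0$ is fixed. We take $\alpha=\mathbb E\|\boldsymbol\phi\|$, so that the cost in (1) is the mean half-width. A model is identified by minimizing the cost subject to covering the retained samples.

**Assumption 1.** The input takes finitely many distinct nonzero values $\boldsymbol\phi^1,\dots,\boldsymbol\phi^M$, with probabilities $\pi_a>0$. Given $\boldsymbol\phi=\boldsymbol\phi^a$, the output has a uniformly continuous, everywhere positive density $f_a$. The number of discarded samples is $n=\lfloor\varepsilon N\rfloor$, with $\varepsilon\in(0,1)$ fixed.

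Such densities are bounded, vanish at infinity, and are bounded away from zero on compact sets. By the Glivenko–Cantelli theorem, the empirical frequencies of the sets $\{\boldsymbol\phi^a\}\times I$ converge to their probabilities uniformly over intervals $I$. We refer to this fact as *uniform convergence*.

A *side* is a pair $j=(a,\sigma)$ with $\sigma\in\{+1,-1\}$, so there are $D=2M$ sides. A sample with input $\boldsymbol\phi^a$ has the *value* $\sigma y$ on side $(a,\sigma)$. We describe a model by its endpoint vector $h\in\mathbb R^D$, where
$$F(\boldsymbol\phi^a)=[-h_{a,-},\,h_{a,+}].$$

### 2.2 Greedy discarding

*Optimal discarding* minimizes the cost over all choices of $N-n$ retained samples. The greedy alternative is as follows.

**Definition 2.** (Greedy discarding) The *head* $b_j$ of side $j$ is its largest retained value. Its *gap* is the distance from the head to the second largest retained value, or zero if there is none. Its *gain* is the decrease in optimal cost when the head sample is removed. Each step removes the head of a side with the largest gain. Ties are resolved in favor of the larger gap, and then by a fixed order of the sides. After $n$ steps, any measurably chosen optimal model $h^{\rm g}$ for the retained samples is returned.

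Removing a sample that is not a head leaves the optimal cost unchanged. Definition 2 is therefore the usual greedy rule, completed by a tie-breaking convention.

**Definition 3.** (Target) A *target* is a model in the class under consideration whose reliability is $1-\varepsilon$ and whose $M$ intervals have positive length.

In class (1), every model of reliability $1-\varepsilon$ is a target.

## 3. ASYMPTOTIC BEHAVIOR OF GREEDY DISCARDING

### 3.1 Limit law at a single operating point

Let $M=1$, with output density $f$ and distribution function $G$. In both classes the identified interval is the convex hull of the retained outputs, and the optimal cost increases strictly with its length. The greedy rule thus removes the end with the larger gap. Define
$$\Lambda_-(u)=\int_{-\infty}^{G^{-1}(u)}f(y)^2\,dy,\qquad \Lambda_+(u)=\int_{G^{-1}(1-u)}^{\infty}f(y)^2\,dy .$$

**Theorem 4.** Let Assumption 1 hold with $M=1$, and let $L$ be the number of samples discarded from the lower end. Then $L/N$ converges in law to a random variable $U$ with
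$$\Pr\{U\le u\}=\frac{\Lambda_-(u)}{\Lambda_-(u)+\Lambda_+(\varepsilon-u)},\qquad 0<u<\varepsilon. \tag{3}$$
This law has no atoms and has support $[0,\varepsilon]$. The greedy interval converges in law to $[G^{-1}(U),\,G^{-1}(1-\varepsilon+U)]$.

**Proof.** Let $y_{(1)}<\dots<y_{(N)}$ be the ordered outputs, and put
$$g_k^-=y_{(k+1)}-y_{(k)},\qquad g_k^+=y_{(N-k+1)}-y_{(N-k)}.$$
For $1\le i\le n\le N-2$ we claim that, almost surely,
$$L<i\iff \min_{k\le i}g_k^-<\min_{k\le n+1-i}g_k^+ . \tag{4}$$
The $n+1$ spacings in (4) are almost surely distinct. Suppose that the smallest is $g_k^-$ and that $L\ge i$. At most $n-i$ samples leave the upper end, so the upper gap always exceeds $g_k^-$. The $k$-th lower removal then never occurs, which contradicts $L\ge i\ge k$. By symmetry, if the smallest spacing is an upper one, then $n-L<n+1-i$, that is, $L\ge i$. This proves (4).

Represent $G(y_{(k)})$ as $(E_0+\dots+E_{k-1})/S$, where $E_0,\dots,E_N$ are independent standard exponential variables with sum $S$. The function $\psi=f\circ G^{-1}$ extends continuously to $[0,1]$. By the mean value theorem,
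$$y_{(k+1)}-y_{(k)}=\frac{E_k}{S\,\psi(v_k)}$$
for some $v_k\in[G(y_{(k)}),G(y_{(k+1)})]$. The factor $S$ cancels in (4). For each $\eta>0$, uniform convergence shows that, with probability tending to one,
$$\max\{\psi(k/N)-\eta,\,0\}\le\psi(v_k)\le\psi(k/N)+\eta\quad\text{for all }k.$$

For deterministic $a_k\ge0$, the variable $\min_k E_k/a_k$ is exponential with rate $\sum_k a_k$. The two minima in (4) involve disjoint sets of indices. Of two independent exponential variables with rates $A$ and $A'$, the first is the smaller with probability $A/(A+A')$.

Take $i=\lfloor uN\rfloor+1$, bound the two minima from above and below in this way, and let $N\to\infty$ and then $\eta\to0$. The rates divided by $N$ tend to
$$\int_0^u\psi=\Lambda_-(u),\qquad \int_{1-\varepsilon+u}^1\psi=\Lambda_+(\varepsilon-u),$$
which gives (3). The right side of (3) increases continuously and strictly from 0 to 1. The statement about the interval follows from uniform convergence. ∎

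### 3.2 General finite-valued inputs

With several input values, the sides interact through the shared parameters and (4) is no longer available. The two qualitative properties of (3) nevertheless persist in the following form.

**Theorem 5.** Let Assumption 1 hold. Consider either the ball IPM, or the ellipsoidal IPM with $\boldsymbol\phi^1,\dots,\boldsymbol\phi^M$ linearly independent. For every target $h^\circ$,
$$\lim_{\zeta\downarrow0}\ \limsup_{N\to\infty}\ \mathbb P^N\{\|h^{\rm g}-h^\circ\|_\infty\le\zeta\}=0. \tag{5}$$

**Theorem 6.** Let Assumption 1 hold and consider the ball IPM. For every target $h^\circ$ and every $\zeta>0$,
$$\liminf_{N\to\infty}\ \mathbb P^N\{\|h^{\rm g}-h^\circ\|_\infty\le\zeta\}>0. \tag{6}$$

Let $w^*$ be the infimum of the costs of ball models with reliability at least $1-\varepsilon$. Call the problem *well posed* if there is a target $h^*$ of cost $w^*$ such that the models with reliability at least $1-\varepsilon-\zeta$ and cost at most $w^*+\zeta$ converge uniformly to $h^*$ as $\zeta\downarrow0$.

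An example is $y=\boldsymbol\theta^{\rm T}\boldsymbol\phi+e$ with independent centered Gaussian noise. For given positive widths, the reliability is uniquely maximized by the true centers. The maximum is a strictly increasing and strictly concave function of the widths, which determines the optimal widths uniquely.

**Corollary 7.** Let Assumption 1 hold and consider the ball IPM.

(a) For every $w<\infty$, $\ \liminf_N\mathbb P^N\{\mathrm{cost}(h^{\rm g})>w\}>0$.

(b) If the problem is well posed, optimal discarding converges to $h^*$ in probability, whereas
$$\lim_{\zeta\downarrow0}\ \liminf_{N\to\infty}\ \mathbb P^N\{\mathrm{cost}(h^{\rm g})>w^*+\zeta\}=1.$$

### 3.3 Planting close pairs

This subsection concerns the ball IPM. Put $p_{a,\sigma}=\pi_a/2$, so that a model $h$ has cost $p^{\rm T}h$. It covers the retained samples exactly when $h\ge b$. By linear programming duality, the optimal cost is
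$$J(b)=\max_{\lambda\in\mathcal V}\lambda^{\rm T}b,$$
where $\mathcal V$ is the finite set of vertices of the polytope
$$\lambda\ge0,\qquad \sum_{a,\sigma}\sigma\lambda_{a,\sigma}\boldsymbol\phi^a=0,\qquad \sum_{a,\sigma}\lambda_{a,\sigma}\|\boldsymbol\phi^a\|\le\alpha,\qquad \sum_{a,\sigma}\lambda_{a,\sigma}\le1. \tag{7}$$
Thus $J$ is nondecreasing and 1-Lipschitz for $\|\cdot\|_\infty$. Since $p$ satisfies (7), we have $J(b)\ge p^{\rm T}b$. Since no input is zero, every nonzero vertex has at least two positive entries.

Let $\lambda_0$ be the smallest positive entry of any vertex, and let $\mathcal E$ be the set of differences of distinct vertices. Each $v\in\mathcal E$ has $\|v\|_\infty\le1$ and $\|v\|_1\le2$.

Fix a target $h^\circ$, and choose $\theta_0>0$ such that all its intervals are longer than $4\theta_0$. From now on, $C$ denotes constants that depend only on $\mathbb P$, $h^\circ$ and $\theta_0$, and may change from line to line.

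For each side choose a closed interval $Z_j\subseteq[h_j^\circ-\theta_0,\infty)$, called its *zone*. Choose also a *window* $I_j\subseteq Z_j\cap(-\infty,h_j^\circ+\theta_0]$, which is an interval of length $\rho>0$. Let $\mu$ be the probability that a sample has a value in the zone of one of its two sides. Fix $t>0$, and set
$$\tau=t/N^2,\qquad \delta=\lambda_0\tau/4 .$$

The *planted law* $\mathbb Q$ generates $N$ samples as follows.

1. Independently for each side $j$, draw $s_j$ uniformly from $I_j$ and $\xi_j$ uniformly from $(0,\delta)$. Create two samples with values $s_j$ and $s_j-\xi_j$ on that side.
2. Add $N-2D$ independent *ordinary* samples from $\mathbb P$.
3. Shuffle all the samples uniformly.

The $j$-th pair has a density $q_j\le C/(\rho\delta)$ with respect to $\mathbb P^2$. The data therefore have the density
$$X=\frac{(N-2D)!}{N!}\sum\ \prod_{j}q_j(z_{i_j},z_{i'_j}) \tag{8}$$
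with respect to $\mathbb P^N$. The sum runs over all ordered choices of $2D$ distinct indices.

The next lemma shows that a planted pair is broken only when every binding side rests on its own planted pair.

**Lemma 8.** Let the zones, the windows and $t$ be fixed. With $\mathbb Q$-probability at least $1-C\mu t-o(1)$ as $N\to\infty$, both of the following hold.

(a) $X\le C(\rho t)^{-D}$.

(b) Consider any greedy step, possibly beyond the $n$-th, that starts with $b_i\in Z_i$ for all $i$ and discards some $s_j$. Then $J(b)=\lambda^{\rm T}b$ for a vertex $\lambda$ such that $b_i=s_i$ whenever $\lambda_i>0$.

**Proof.** *Step 1: other close pairs are unlikely.* Apart from the planted pairs, count the pairs of values on a common side that are within $\tau$ of each other and whose larger member lies in the zone. For large $N$, their expected number is at most
$$CN^2\mu\tau+CN\tau=C\mu t+o(1).$$
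Suppose that there are none. Then (8) has only one nonzero term, which proves (a). Moreover, every head $b_i\in Z_i$ other than $s_i$ is more than $\tau$ above the next value.

*Step 2: near-ties between vertices are unlikely.* The heads are chosen adaptively, so we expose the data along the run. Condition on the planted values. Reveal, one at a time, the two largest ordinary values on each side. Whenever an ordinary head is discarded, reveal the next ordinary value on its side. Call the two most recently revealed values on a side *visible*. The visible and planted values determine the next greedy step.

Stop revealing if a new value on side $j$ is at most $h_j^\circ-2\theta_0$, or if none is left. Until then, the unexplored region contains the *core*, namely the points whose value is below $h_j^\circ-2\theta_0$ on each of their two sides $j$. The core has a fixed positive probability. Given what has been revealed, the remaining ordinary samples are i.i.d. from $\mathbb P$ conditioned on the unexplored region. This follows by induction, because the side examined next depends only on revealed and planted values.

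Call a newly revealed value $z$ on side $j$ *bad* if $z\in Z_j$ and $|v^{\rm T}x|\le\tau$ for some $v$ and $x$ such that

- $v\in\mathcal E$ and $v_j\ne0$;
- $x_j=z$, and each other coordinate $x_i$ is $s_i$ or a visible value of side $i$.

The set of bad values is determined before $z$ is revealed, and has Lebesgue measure at most $C\tau$.

Condition further on the event that no unrevealed value on side $j$ exceeds $\sup Z_j$. The unrevealed samples are still i.i.d. on a region containing the core, so their densities are at most $C$. A union bound shows that the new value is bad with conditional probability at most $CN\tau$.

A value can be bad only if this event occurs and no earlier value on that side lies below $Z_j$. The number of such revelations on side $j$ exceeds the number of ordinary values in $Z_j$ by at most one. Summing the conditional probabilities, we find that a bad value occurs with probability at most
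$$CN\tau\,(N\mu+D)=C\mu t+o(1).$$

Suppose from now on that no bad value occurs. We may also suppose the following, both of which have probability $1-o(1)$:

- $|v^{\rm T}s|>\tau$ for all $v\in\mathcal E$;
- every side $j$ has at least two ordinary values in $(h_j^\circ-2\theta_0,\,h_j^\circ-\theta_0)$.

Heads never increase. The second property therefore ensures that the exposure has not stopped by any step at which all heads lie in their zones.

*Step 3: comparison of gains.* Consider a step as in (b). Form $\tilde b$ from $b$ by replacing each head equal to $s_i-\xi_i$ with $s_i$. We claim that $|v^{\rm T}\tilde b|>\tau$ for every $v\in\mathcal E$.

If $\tilde b_i=s_i$ whenever $v_i\ne0$, then $v^{\rm T}\tilde b=v^{\rm T}s$ and the claim holds. Otherwise, among the ordinary heads $b_i$ with $v_i\ne0$, take the one revealed last. It lies in its zone. The others were visible when it was revealed, since they were revealed earlier and are still visible. As this value was not bad, the claim follows.

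Consequently,
$$|v^{\rm T}b|>\tau-2\delta\ge\tau/2\qquad\text{for all }v\in\mathcal E.$$
The maximizing vertex $\lambda$ at $b$ is thus unique, and it remains maximizing when any one coordinate of $b$ is lowered by $\tau/2$.

Suppose that $\lambda_i>0$ and $b_i\ne s_i$. By Step 1 the gap of side $i$ exceeds $\tau$, so its gain is at least $\lambda_0\tau/2=2\delta$. The gain from discarding $s_j$ is less than $\delta$, because its partner is still retained and $J$ is 1-Lipschitz. This contradicts the greedy choice and proves (b). ∎

### 3.4 Proofs of the main results

**Proof of Theorem 5.** We first pass from models to heads. Suppose that $\|h^{\rm g}-h^\circ\|_\infty\le\zeta$. Every sample with a value above $h_j^\circ+\zeta$ on some side $j$ has then been discarded. By uniform convergence, with probability tending to one there are at least $n-C\zeta N$ such samples, so at most $C\zeta N$ others have been discarded. The densities are bounded below near the target endpoints. For small $\zeta$, the final heads therefore satisfy $\|b-h^\circ\|_\infty\le C\zeta$. It suffices to prove (5) with the final heads in place of $h^{\rm g}$.

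*Ellipsoidal IPM.* By linear independence, the centers at the $M$ inputs can be chosen separately. The optimal cost is hence a nondecreasing function of the lengths of the $M$ retained output ranges. At each input, the side with the larger gap has at least as large a gain, and is preferred in a tie. The removals at $\boldsymbol\phi^1$ thus occur in the same order as for the single-input algorithm applied to the $N_1$ samples there.

Let $u_-$ and $u_+$ be the conditional probabilities below and above the target interval at $\boldsymbol\phi^1$. They are positive, and their sum is less than one. Suppose that the final heads are within $C\zeta$ of $h^\circ$. Outside an event of probability $o(1)$, the numbers removed at the two ends are then within $C\zeta N_1$ of $u_-N_1$ and $u_+N_1$. Hence the single-input algorithm, run for exactly $\lfloor(u_-+u_+)N_1\rfloor$ steps, satisfies $|L/N_1-u_-|\le C\zeta$. Conditioning on $N_1$ and using the absence of atoms in Theorem 4 gives (5).

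*Ball IPM.* Fix $\eta>0$ and an integer $K$. For $k=1,\dots,K$, put $\rho_k=4^{-k}\theta_0$. Let $\mathbb Q_k$, with density $X_k$, be the planted law given by
$$I_j=[h_j^\circ+2\rho_k,\ h_j^\circ+3\rho_k],\qquad Z_j=[h_j^\circ-\rho_k,\ h_j^\circ+3\rho_k],\qquad t=\eta/\rho_k .$$
Here $\mu\le C\rho_k$. The conclusions of Lemma 8 thus hold with probability at least $1-C\eta-o(1)$, and the bound in (a) is $B=C\eta^{-D}$. The constants do not depend on $k$.

Let $H$ be the event that the heads after $n$ steps are within $\rho_K$ of $h^\circ$. Under $\mathbb Q_k$, this event requires all the $s_j$ to be discarded. Consider the step that discards the last of them, say $s_j$. At its start all heads lie in their zones, and $b_i<s_i$ for $i\ne j$. Moreover,
$$J(b)\ge p^{\rm T}h^\circ-\theta_0>0.$$
A maximizing vertex is therefore nonzero, so it has a positive entry at some $i\ne j$. This contradicts Lemma 8(b). Hence
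$$\mathbb Q_k(H)\le C\eta+o(1). \tag{9}$$

It remains to transfer (9) to $\mathbb P^N$. All expectations below are under $\mathbb P^N$. For $k\ne l$ and large $N$, no sample can belong to a planted pair at both scales, because the windows are separated. When $X_kX_l$ is expanded using (8), a product of two summands vanishes if they share an index, and has expectation one otherwise. Thus $\mathbb E[X_kX_l]\le1$.

Put $Y_k=X_k\mathbf 1\{X_k\le B\}$ and $\bar Y=K^{-1}\sum_kY_k$. We have
$$\mathbb EY_k\ge1-C\eta-o(1),\qquad \mathbb EY_k^2\le B,\qquad \mathbb E[Y_kY_l]\le1\quad(k\ne l).$$
It follows that $\mathbb E(\bar Y-1)^2\le B/K+C\eta+o(1)$. Together with (9), this gives
$$\mathbb P^N(H)\le\mathbb E[\bar Y\mathbf 1_H]+\mathbb E|\bar Y-1|\le C\eta+\sqrt{C\eta^{-D}/K+C\eta}+o(1).$$
Let $N\to\infty$, then $K\to\infty$, and finally $\eta\to0$. ∎

**Proof of Theorem 6.** Fix a small $\theta\le\theta_0$, and plant pairs with
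$$I_j=[h_j^\circ-\theta,\ h_j^\circ],\qquad Z_j=[h_j^\circ-\theta,\ \infty).$$
Choose $t$ so small that the conclusions of Lemma 8 hold with probability at least $3/4-o(1)$, and suppose that they hold. Uniform convergence remains valid under $\mathbb Q$, since only $2D$ samples are planted.

Run the algorithm, beyond $n$ steps if necessary, until it is about to discard some $s_j$ for the first time. Let $T$ be the number of completed steps. At this moment $b\ge s$, so Lemma 8(b) applies and gives
$$p^{\rm T}b\le J(b)=\lambda^{\rm T}s\le J(s)\le J(h^\circ)=p^{\rm T}h^\circ .$$
Every entry of $p$ is positive, and $b_j\ge h_j^\circ-\theta$ for all $j$. Hence $\|b-h^\circ\|_\infty\le C\theta$.

The discarded samples are exactly those beyond the heads, and $h^\circ$ has reliability $1-\varepsilon$. With probability tending to one, uniform convergence therefore yields $|T-n|\le C\theta N$. Between steps $T$ and $n$, each head passes at most $C\theta N$ samples. The densities are bounded below near the target endpoints, so the heads $b'$ after $n$ steps also satisfy $\|b'-h^\circ\|_\infty\le C\theta$.

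Finally, $h^{\rm g}\ge b'$ and $p^{\rm T}h^{\rm g}=J(b')\le p^{\rm T}h^\circ+C\theta$. Using the positivity of $p$ again, we obtain $\|h^{\rm g}-h^\circ\|_\infty\le C\theta$.

Choose $\theta$ with $C\theta\le\zeta$. Let $A$ be the event in (6), and let $B=C(\theta t)^{-D}$ be the bound in Lemma 8(a). For large $N$ we have shown that $\mathbb Q(A\cap\{X\le B\})\ge1/2$. Therefore $\mathbb P^N(A)\ge1/(2B)$. ∎

**Proof of Corollary 7.** (a) Choose $\boldsymbol c_0$ orthogonal to none of the inputs. Take $\boldsymbol c=\kappa\boldsymbol c_0$ and $r=0$, and adjust $\gamma$ to obtain reliability $1-\varepsilon$. As $\kappa\to\infty$, all centers leave every compact set, so $\gamma\to\infty$. There are thus targets of arbitrarily large cost, and Theorem 6 applies to them.

(b) Both procedures cover at least $N-n$ samples. By uniform convergence, their reliabilities exceed $1-\varepsilon-\zeta$ with probability tending to one. Increasing $\gamma$ in $h^*$ by $\zeta$ gives a reliability strictly above $1-\varepsilon$, so this model also covers $N-n$ samples with probability tending to one. Optimal discarding then has cost at most $w^*+\zeta$, and well-posedness gives its convergence.

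For greedy discarding, well-posedness shows that a cost of at most $w^*+\zeta$ places $h^{\rm g}$ in a neighborhood of $h^*$ that shrinks with $\zeta$, outside an event of probability $o(1)$. Theorem 5 completes the proof. ∎

**Remark 9.** A certificate based on sample counts need not reveal the loss. For $M=1$, greedy and optimal discarding both leave exactly $n$ samples outside the interval, and in both cases two retained samples determine it. A bound that depends only on these counts and on $N$, such as that of Wang et al. (2020), is the same for the two procedures.

**Remark 10.** The proofs need samples that share exactly the same input. They do not cover continuously distributed inputs, such as those in the experiment of Wang et al. (2020), or a bounded number of discards. For the ellipsoidal IPM with linearly dependent input values, the optimal cost is not piecewise linear and Lemma 8 does not apply.

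## 4. SYSTEM IDENTIFICATION CASE STUDIES

We illustrate the size of the effect at a single operating point. All numbers are evaluations of (3), not simulation results. Let $\Phi$ be the standard normal distribution function.

First let the noise be standard Gaussian. Both $\Lambda_-(u)$ and $\Lambda_+(u)$ equal $\Phi(\sqrt2\,\Phi^{-1}(u))/(2\sqrt\pi)$. For reliability $0.7$, the shortest interval has length $2.07$. Formula (3) gives
$$\Pr\{U\le0.05\ \text{ or }\ U\ge0.25\}\approx 2\cdot\frac{0.0100}{0.0100+0.1701}\approx0.11 .$$
On this event the limiting greedy interval is longer than $2.31$. In about one run out of nine, it is thus more than 11% too wide, even with unlimited data. By comparison, choosing the end to trim by a fair coin gives $L/N\to\varepsilon/2$ and attains the shortest interval in the limit.

Next let 5% of the outputs be shifted by a sensor fault, so that the noise law is
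$$0.95\,\mathcal N(0,1)+0.05\,\mathcal N(\Delta,1).$$
Take $\varepsilon=0.1$, which is twice the fraction of faulty samples. The limiting length under optimal discarding is less than $3.9$ for every $\Delta$. Now let $N\to\infty$ and then $\Delta\to\infty$. The probability that the greedy interval extends beyond $\Delta/2$ tends to
$$\frac{0.05^2}{0.05^2+0.95^2\,\Phi\big(\sqrt2\,\Phi^{-1}(0.05/0.95)\big)}\approx0.20 .$$
In about one run out of five, greedy discarding retains some of the faulty samples, although they lie arbitrarily far from the nominal data.

## 5. CONCLUSION

Under Assumption 1, more data do not make greedy discarding a substitute for optimal discarding. At a single operating point its limit is a random interval with an explicit law. For the ball IPM with mean-width cost, in any dimension, it concentrates at no model of the intended reliability and comes near each of them with asymptotically positive probability. The first of these properties also holds for ellipsoidal IPMs with linearly independent input values. Whether greedy discarding has a deterministic limit for continuously distributed inputs remains open.
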